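# A Sharp Threshold for Data Reduction by the Sparse SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparsity constrained support vector machine (SVM) limits the number of support vectors by adding the constraint $\|\alpha\|_0\le s$ to the dual problem. Its existing theory concerns optimality conditions and algorithms, and leaves open what a global minimizer learns. We answer this question for $m$ independent samples with a density and a fixed linear or finite-rank analytic kernel. There is a sharp threshold at $s/m=\nu_*$, where $\nu_*$ is the optimal hinge risk. Above it, the global minimizer converges to a deterministic classifier. Below it, for even $s\gg\log m$, the global minimizer converges in distribution to a uniformly random hyperplane, so its expected error tends to $1/2$. For odd $s$ it becomes constant. For two Gaussian classes, the error jumps at $\nu_*$ from $1/2$ to the Bayes error. We also prove Bayes consistency for universal kernels and noisy labels when $s/m$ exceeds twice the Bayes risk, and we show that below the threshold nearly optimal stationary points realize every classifier.

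## 1 Introduction

A support vector machine [1] learns a decision function $f(x)=\langle w,\psi(x)\rangle+b$ from samples $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]$, where $\psi$ is the feature map of a kernel. It predicts $+1$ if $f(x)>0$ and $-1$ otherwise. The weight vector has the form $w=\sum_i\alpha_iy_i\psi(x_i)$, and the samples with $\alpha_i\ne0$ are the support vectors. On noisy data their number grows linearly with $m$ [3].

Zhou [2] proposed to control this number directly, through the constraint $\|\alpha\|_0\le s$. He derived optimality conditions, designed a Newton method, and reported accuracy close to that of the full SVM with $s/m$ as small as about $10^{-5}$. The question behind the model remained open: how small can $s$ be before the solution of the model stops classifying well?

We show that the critical value of $s/m$ is the fraction of support vectors that the ordinary hinge loss SVM already has. Below it, the prediction of the global minimizer is asymptotically independent of the true label.

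### 1.1 Selective Literature Review

Sparse classifiers have been obtained by random selection [4] and by sparsifying a trained SVM [5]. For sparsity in the dual problem, Zhou [2] related local and global minimizers to $\eta$-stationary points, and Zhang, Xiu and Qi [6] developed a local duality theory. We know of no result on the test error of a global minimizer.

Cardinality constrained problems with a ridge term have a standard convex relaxation [7], whose gap is small for low-rank data [8]. Here the relaxation is the average top-$k$ loss of Fan et al. [9], who studied its calibration. It is close to the $\nu$-SVM, which degenerates to $w=0$ when the reduced convex hulls of the classes meet [10], [11]. The role of twice the Bayes risk for the $\nu$-SVM was found by Steinwart [12]. These works suggest where a threshold should lie, and our results above the threshold use their convex point of view. They do not describe the sparse model below it. There the relaxed solution is zero, and the classifier is decided by an exponentially small integrality gap.

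Retaining hard examples is also studied in data pruning [13], [14]. In those works the samples are scored by a separate model, whereas here the subset and the classifier are optimized together.

Our proof is related to random number partitioning, in particular to the second moment method [15], [18], the constrained phase diagram [16] and the local random energy picture [17]. We borrow maximum entropy counting from Barvinok and Hartigan [19]. The idea of perturbing the input while following the optimal solution comes from smoothed analysis [20].

### 1.2 Methodology

Fix $0<c\le C$ and let

$$
\ell(t)=\begin{cases}Ct^2/2,&t\ge0,\\ ct^2/2,&t<0,\end{cases}\qquad
h(t)=\begin{cases}t^2/(2C),&t\ge0,\\ t^2/(2c),&t<0.\end{cases}
$$

The model of [2], written for a general feature map, is

$$
\min_{\alpha\in\mathbb R^m}\ D(\alpha):=\frac12\Big\|\sum_i\alpha_iy_i\psi(x_i)\Big\|^2+\sum_i\big(h(\alpha_i)-\alpha_i\big),\quad
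\text{s.t. }\ \sum_i\alpha_iy_i=0,\ \ \|\alpha\|_0\le s. \tag{1}
$$

Solving (1) amounts to choosing the $s$ samples that are hardest to fit. When $s/m$ is small, the hardest subset is one whose two class means almost coincide, and the classifier is determined by the tiny difference between them.

To find the law of this difference, we construct a perturbation of the whole dataset that rotates it and shrinks it slightly. The perturbation barely affects any competing subset, so the same subset stays optimal. It also nearly preserves probability. Hence all directions are equally likely.

### 1.3 Contributions

C1) We determine the limit law of the global minimizer of (1) whenever $s/\log m\to\infty$ and $\lim s/m<\nu_*$ (Theorem 3.1). This is the main result. It covers linear kernels, polynomial kernels and fixed random Fourier features.

C2) We show that the threshold is sharp (Theorem 3.2 and Corollary 4.1). For universal kernels we identify the limit above twice the Bayes risk explicitly (Theorem 3.3).

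C3) We show that below the threshold neither $\eta$-stationarity nor a nearly optimal objective value says anything about accuracy. On the other hand, for the linear kernel a plain random subsample is both accurate and stationary for the step size used in [2] (Theorem 3.4).

### 1.4 Preliminaries

The samples are independent copies of a pair $(x,y)$. The distribution, the feature map, $c$ and $C$ are fixed as $m\to\infty$.

| Notation | Description |
|---|---|
| $\mathcal H$ | The functions $f=\langle w,\psi\rangle+b$, with $\Vert f\Vert:=\Vert(w,b)\Vert$ |
| $R(f)$, $R^*$ | The error probability of $f$, and the Bayes risk |
| $s$-set | A subset of $[m]$ with $s$ elements |
| $t_+$ | $\max\{t,0\}$ |
| w.h.p. | With probability tending to one |
| $K$ | A positive constant, independent of $m$, that may change between uses |

Except in Theorem 3.3, the probabilistic results are proved under the following assumption.

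**Assumption 1.1.** Both labels have positive probability. The class-conditional densities $p_\pm$ exist, are bounded, and satisfy $\int|p_\pm(x+v)-p_\pm(x)|\,dx\le K\|v\|^\gamma$ for some $\gamma>0$ and all $v$. The map $\psi:\mathbb R^n\to\mathbb R^N$ satisfies one of the following:

- a) $\psi(x)=x$, and $\mathbb E e^{t\|x\|^2}<\infty$ for some $t>0$;
- b) $x$ is bounded, $\psi$ is real analytic, and $1,\psi_1,\dots,\psi_N$ are linearly independent.

In both cases every nonzero $f\in\mathcal H$ is nonzero almost surely.

### 1.5 Organization

Section 2 describes the global minimizers and defines the threshold. Section 3 states the statistical results, and Section 4 applies them to Gaussian data. Section 5 concludes. All proofs are in the appendix.

## 2 Optimality

For a nonempty $T\subseteq[m]$, define

$$
P_T(f):=\frac12\|w\|^2+\sum_{i\in T}\ell(1-y_if(x_i)),\qquad V(T):=\min_{f\in\mathcal H}P_T(f).
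$$

Let $f_T$ be the unique minimizer and let $r_i:=1-y_if_T(x_i)$. Define $\alpha(T)$ by $\alpha_i=\ell'(r_i)$ for $i\in T$ and $\alpha_i=0$ otherwise.

Write $\bar y_T$ and $\bar\psi_T$ for the averages of $y_i$ and $\psi(x_i)$ over $T$, and put

$$
S_T:=\sum_{i\in T}(y_i-\bar y_T)\psi(x_i),\qquad
\Sigma_T:=\sum_{i\in T}(\psi(x_i)-\bar\psi_T)(\psi(x_i)-\bar\psi_T)^\top,
$$

$$
e(T):=\|(\Sigma_T+I/C)^{-1/2}S_T\|.
$$

The following is a direct consequence of the duality theorem in [2].

**Theorem 2.1.** i) The global minimizers of (1) are the vectors $\alpha(T)$ for which $T$ maximizes $V$ over all $s$-sets.

ii) Every $s$-set satisfies

$$
V(T)\le\frac C2\left[s(1-\bar y_T^2)-e(T)^2\right]. \tag{2}
$$

If the function

$$
\bar y_T+\big\langle(\Sigma_T+I/C)^{-1}S_T,\ \psi-\bar\psi_T\big\rangle \tag{3}
$$

has absolute value at most one at the samples in $T$, then it equals $f_T$ and (2) is an equality.

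From now on $\widehat T$ is any measurable choice of a maximizer, and $\hat f=\langle\hat w,\psi\rangle+\hat b:=f_{\widehat T}$.

### 2.1 The Threshold

**Definition 2.1.** The reduction threshold is the optimal hinge risk
$$\nu_*:=\inf_{f\in\mathcal H}\mathbb E(1-yf(x))_+.$$

**Remark 2.1.** Minimizing pointwise in $x$ gives $\nu_*\ge2R^*$. If the infimum is attained at a nonconstant $f$, differentiation along multiples of $f$ gives $\mathbb E[yf\,\mathbf 1_{yf<1}]=0$. Therefore $\nu_*=\mathbb P(yf(x)<1)$, the fraction of support vectors of the population hinge loss SVM.

For $\nu\in[0,\nu_*)$ and $(a,f)\in\mathbb R\times\mathcal H$, let $t:=a+yf(x)$ and

$$
\Lambda_\nu(a,f):=\mathbb E\big[\nu^{-1}\log(1+\nu e^{t})\big]-a,\qquad \Lambda_0(a,f):=\mathbb Ee^t-a.
$$

**Lemma 2.1.** The function $\Lambda_\nu$ has a unique minimizer, which is continuous in $\nu\in[0,\nu_*)$. At the minimizer, $\omega_\nu:=e^t/(1+\nu e^t)$ satisfies

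$$
\mathbb E\,\omega_\nu=1,\qquad \mathbb E[\omega_\nu y]=0,\qquad \mathbb E[\omega_\nu y\psi]=0. \tag{4}
$$

Thus retaining each sample with probability $\nu\omega_\nu$ leaves two classes with equal masses and equal means. We set

$$
\mu_\nu:=\mathbb E[\omega_\nu\psi],\qquad \Gamma_\nu:=\mathbb E\big[\omega_\nu(\psi-\mu_\nu)(\psi-\mu_\nu)^\top\big]\succ0.
$$

## 3 Statistical Behaviour

### 3.1 Below the Threshold

**Theorem 3.1.** Let Assumption 1.1 hold, and let $s/\log m\to\infty$ and $s/m\to\nu\in[0,\nu_*)$.

i) W.h.p. $\|\hat w\|\le e^{-s/K}$.

ii) If $s$ is even, then $\hat w\neq0$ w.h.p., and

$$
\frac{\hat f}{\|\Gamma_\nu^{1/2}\hat w\|}\ \longrightarrow\ \big\langle\zeta,\ \Gamma_\nu^{-1/2}(\psi-\mu_\nu)\big\rangle
$$

in distribution, where $\zeta$ is uniform on the unit sphere of $\mathbb R^N$. In particular, $\mathbb ER(\hat f)\to1/2$.

iii) If $s$ is odd, then $s|\hat b|\to1$ in probability. For an independent test input $x$, the sign of $\hat f(x)$ equals that of $\hat b$ w.h.p.

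A small $\hat w$ alone would be harmless, because predictions do not depend on the scale of $\hat f$. The content of the theorem is that the sign of $\hat f$ carries no information either.

The initial sparsity level used in [2] is $\lceil\beta n(\log_2(m/n))^2\rceil$. It satisfies the hypotheses whenever $\nu_*>0$.

### 3.2 Above the Threshold

For $\nu\in(0,1]$, the population top-$\nu$ risk is

$$
F_\nu(f):=\max_{0\le z\le1,\ \mathbb Ez=\nu}\mathbb E[z\,\ell(1-yf)]=\min_{\theta\ge0}\big\{\nu\theta+\mathbb E(\ell(1-yf)-\theta)_+\big\}, \tag{5}
$$

where $z$ ranges over functions of $(x,y)$.

**Theorem 3.2.** Let Assumption 1.1 hold and let $s/m\to\nu\in(\nu_*,1]$. Then $F_\nu$ has a unique minimizer $f_\nu\in\mathcal H$. It is nonzero and satisfies $R(f_\nu)<\nu$. Moreover, $\hat f\to f_\nu$ and $R(\hat f)\to R(f_\nu)$ in probability.

### 3.3 Universal Kernels

A continuous kernel on a compact metric space is universal if its reproducing kernel Hilbert space is dense in the continuous functions. The Gaussian kernel is an example. For such kernels $\nu_*=2R^*$. Write $p(x):=\mathbb P(y=1\mid x)$ and $q:=\min\{p,1-p\}$.

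**Theorem 3.3.** Let $x$ take values in a compact metric space, let the kernel be universal, and suppose that $q>0$ almost surely. Let $s/m\to\nu\in(0,1)$.

i) If $\nu>2R^*$, let $\tau\in(0,1)$ solve $\mathbb E\min\{1,2q/\tau\}=\nu$. Let $f^*$ be $2p-1$ clipped to $[\tau-1,1-\tau]$. Then $\mathbb E_x\min\{|\hat f-f^*|,1\}\to0$ and $R(\hat f)\to R^*$ in probability.

ii) If $\nu\le2R^*$, then $s^{-1}\sum_{i\in\widehat T}\hat f(x_i)^2\to0$ in probability.

Part ii) is weaker than Theorem 3.1. For kernels of infinite rank we do not determine the sign of $\hat f$ below the threshold.

### 3.4 $\eta$-Stationary Points

The Newton method of [2] seeks an $\eta$-stationary point. By the characterization given there, $\alpha(T)$ is $\eta$-stationary for an $s$-set $T$ if

$$
\eta\max_{j\notin T}|r_j|\le\min_{i\in T}|\ell'(r_i)|. \tag{6}
$$

It is proved in [2] that $\eta$-stationarity with $\eta\ge C$ implies global optimality. The experiments there use $\eta=1/m$.

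**Theorem 3.4.** Assume the hypotheses of Theorem 3.1.

i) Let $\eta<C$ and let $f_0\in\mathcal H$ be nonzero. There are random $s$-sets $T$ such that $\alpha(T)$ is $\eta$-stationary w.h.p., while $V(T)/V(\widehat T)\to1$ and $f_T/\|f_T\|\to f_0/\|f_0\|$ in probability.

ii) Suppose also that case a) holds, that the class means differ, and that $s\le m^{1-\epsilon}$ for some $\epsilon>0$. Let $T=[s]$. Then $\alpha(T)$ is $(1/m)$-stationary w.h.p. Moreover, $f_T$ converges in probability to $f_1$, the limit of the SVM trained on all the data.

## 4 Gaussian Data

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Corollary 4.1.** Let the labels be equally likely, let $x\mid y\sim\mathcal N(y\mu,\Sigma)$ with $\mu\ne0$ and $\Sigma\succ0$, and let $\psi(x)=x$. Put $\Delta:=\|\Sigma^{-1/2}\mu\|$. Then $\nu_*=\Phi(k)$, where $k$ solves $\varphi(k)=\Delta\Phi(k)$. If $s/\log m\to\infty$ and $s/m\to\nu$, then

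$$
\mathbb ER(\hat f)\to\begin{cases}1/2,&\nu<\nu_*,\\ R^*=\Phi(-\Delta),&\nu>\nu_*.\end{cases}
$$

The distribution described in [2, Example 4.1] has $\Delta^2=4.25$, which gives $R^*\approx0.020$ and $\nu_*\approx0.050$. The large-scale experiments on that example retain fractions between $1.4\times10^{-5}$ and $6\times10^{-3}$, far below $\nu_*$.

Their high accuracy does not contradict the corollary, because the Newton method is not guaranteed to return a global minimizer. Theorem 3.4 ii) exhibits stationary points that are accurate. We do not analyse which stationary point the method reaches.

## 5 Conclusion

For a fixed finite-rank analytic kernel, the exact solution of the sparse SVM cannot reduce the data below the fraction $\nu_*$ and still classify. The failure comes from the objective, since a random subset of the same size classifies well. The critical case $\nu=\nu_*$, the range $s=O(\log m)$, growing dimension, and the sign of $\hat f$ for kernels of infinite rank below the threshold remain open.

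## Appendix: Proofs of All Theorems

### Proof of Theorem 2.1

i) Apply [2, Theorem 2.1] to the samples in $T$. Among vectors supported in $T$ with $\sum_i\alpha_iy_i=0$, the unique minimizer of $D$ is $\alpha(T)$, with value $-V(T)$. Every feasible support lies in an $s$-set, and the claim follows.

ii) We have $\ell(t)\le Ct^2/2$ and $(1-yf)^2=(y-f)^2$. So $P_T$ is at most the ridge objective $\frac12\|w\|^2+\frac C2\sum_T(y_i-f(x_i))^2$. The latter has minimizer (3), and its minimum is the right side of (2). If $|f(x_i)|\le1$ on $T$, the two convex objectives have the same value and gradient at $f$. $\square$

### Proof of Lemma 2.1

The variable $t$ vanishes almost surely only for $(a,f)=0$. Hence $\Lambda_\nu$ is strictly convex. By Assumption 1.1 it is finite, differentiable, and jointly continuous in $(\nu,a,f)$.

Fix $\nu_0\in(0,\nu_*)$. The quantity $\nu^{-1}\log(1+\nu e^t)$ decreases in $\nu$, so for $\nu\le\nu_0$,

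$$
\Lambda_\nu(a,f)\ge\big[\nu_0^{-1}\mathbb E(a+yf)_+-a\big]-K .
$$

The bracket is continuous and positively homogeneous. It is positive away from the origin:

- For $a<0$ this is clear.
- For $a>0$ it is at least $a(\nu_*/\nu_0-1)$.
- For $a=0$ and $f\ne0$, it could vanish only if $yf<0$ almost surely. Large multiples of $-f$ would then give $\nu_*=0$.

Thus $\Lambda_\nu$ is coercive uniformly in $\nu\le\nu_0$. Existence, uniqueness and continuity of the minimizer follow, and (4) is the first-order condition. $\square$

### Lemmas for Theorem 3.1

We use two classical facts.

- **(F1)** If $F\not\equiv0$ is real analytic on $\mathbb R^k$ and $B$ is compact, then $\operatorname{vol}\{x\in B:|F(x)|\le t\}\le Kt^{\gamma'}$ for some $\gamma'>0$.
- **(F2)** (Prokhorov's theorem; see [21].) Consider i.i.d. vectors with finite second moments such that some partial sum has a nonzero absolutely continuous part. Their normalized sums converge to a Gaussian in total variation.

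Let $\upsilon:=0$ for even $s$ and $\upsilon:=1/s$ for odd $s$. Call an $s$-set *admissible* if $\bar y_T=\upsilon$. For any $T\subseteq[m]$, put

$$
U_T:=\sum_{i\in T}(y_i-\upsilon)\psi(x_i).
$$

For admissible sets, $U_T=S_T$.

**Smoothing.** Draw a *reference sample* $(x_i^\circ,y_i)$ from the true distribution. Then draw the $x_i$ independently and uniformly from the cubes $x_i^\circ+[-\delta,\delta]^n$. Here $\delta:=m^{-A}$, and $A$ is a large constant fixed in Lemma A.1.

The resulting dataset is within $Km\delta^\gamma\to0$ of the true one in total variation. It therefore suffices to prove Theorem 3.1 for this dataset. Given the reference sample, $X=(x_1,\dots,x_m)$ is uniform on a product of cubes $\mathcal X$. We write $\mathbb P^\circ$ for this conditional probability, and a superscript $\circ$ for quantities evaluated at the reference sample.

W.h.p. $\|\psi\|\le\log m$ on all the cubes, and we work on this event. The first and second derivatives of $\psi$ are bounded by $K$ there. Let $J_i\in\mathbb R^{N\times n}$ be the Jacobian of $\psi$ at $x_i^\circ$.

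**Lemma A.1.** For $A$ large enough there is a constant $A_1$ such that w.h.p. the following holds. For all $\rho\le\delta$ and all distinct $T,T'$ of equal size at least $N$,

$$
\mathbb P^\circ(\|U_T\|\le\rho)\le m^{A_1}\rho^N,\qquad
\mathbb P^\circ(\|U_T-U_{T'}\|\le\rho)\le m^{A_1}\rho^N,
$$

$$
\mathbb P^\circ(\|U_T\|\le\rho,\ \|U_{T'}\|\le\rho)\le m^{2A_1}\rho^{2N}.
$$

**Proof.** We first show that, for some constant $A_0$, the reference sample has two properties w.h.p.

1. Every sum $\sum_{i\in Z}\pm(y_i-\upsilon)\psi(x_i^\circ)$ with $1\le|Z|\le2N$ has norm at least $m^{-A_0}$.
2. For every $Z$ with $|Z|=N$, the matrix $[J_i]_{i\in Z}$ has an $N\times N$ minor of absolute value at least $m^{-A_0}$.

Let $x,x'$ be independent inputs from one class. For every $v$,
$$\mathbb P(\|\psi(x)-v\|\le t)^2\le\mathbb P(\|\psi(x)-\psi(x')\|\le2t).$$
The right side is bounded by $K$ times a positive power of $t$. This follows from the bounded density in case a) and from (F1) in case b). A union bound over polynomially many sums gives property 1.

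Property 2 is trivial in case a). In case b), the columns of the Jacobians of $\psi$, taken over all points, span $\mathbb R^N$, since no nontrivial combination of the $\psi_j$ is constant. So the sum of the squared minors is a nonzero analytic function of $N$ points. Now apply (F1) and a union bound.

Take $A>\max\{A_0+3,1/\gamma\}$. Given $Z\subseteq T$ with $|Z|=N$, freeze all coordinates of $X$ except the $N$ that belong to the minor in property 2. On their cube, the Jacobian of $U_T$ is within $K\delta$ of a fixed matrix whose inverse has norm at most $Km^{A_0}$. The map is therefore injective, with determinant at least $m^{-A_0}/K$ in absolute value. Hence $U_T$ has conditional density at most $Km^{A_0}\delta^{-N}$. This proves the first bound.

If $|T\setminus T'|\ge N$, choose $Z\subseteq T\setminus T'$. Then $U_{T'}$ is frozen, and the other two bounds follow. If $|T\setminus T'|<N$, property 1 gives $\|U_T-U_{T'}\|>2\delta$ on $\mathcal X$, so both events are empty. $\square$

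**A product measure on subsets.** Put $s':=s+s^{0.9}$ and $\nu_m:=s'/m$, so that $\nu_m\to\nu$. Let $(a_m,g_m)$ minimize $\Lambda_{\nu_m}$. By Lemma 2.1 these minimizers are bounded. Define

$$
o_i:=\nu_m\exp\big(a_m+y_ig_m(x_i^\circ)\big),\qquad z_i:=\frac{o_i}{1+o_i}=\nu_m\omega_{\nu_m}(x_i^\circ,y_i).
$$

Let $\pi$ be the law of a random set that contains each $i$ independently with probability $z_i$. Thus $\pi(T)=\prod_{i\in T}o_i\big/\prod_{i\le m}(1+o_i)$. Define the deterministic number

$$
H:=m\,\mathbb E\log(1+o_1)-s(\log\nu_m+a_m).
$$

By Chebyshev's inequality, w.h.p. $\sum_io_i\le Ks$ and $\sum_i\log(1+o_i)$ is within $s^{0.6}$ of its mean. Since $\log m=o(s)$, we obtain, uniformly in $T$,

$$
\pi(T)=e^{-H+o(s)}\quad\text{if }\ |T|=s+O(1),\ \ \Big|\sum_Ty_i\Big|\le1,\ \ \|U_T^\circ\|=O(1). \tag{7}
$$

We also have $H\ge s/K$. To see this, let $\operatorname{Ent}$ denote the binary entropy. By (4),
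$$H=m\,\mathbb E\operatorname{Ent}(z_1)+s^{0.9}(\log\nu_m+a_m).$$
On a fixed bounded set of inputs with positive probability, $\operatorname{Ent}(z_1)\ge z_1\log(1/z_1)\ge\nu_m\log(1+1/\nu_m)/K$. So the first term is at least $s\log(1+1/\nu_m)/K$, and it dominates the second.

For small $\epsilon>0$, put

$$
\rho_\epsilon:=\exp\big((\epsilon s-H)/N\big).
$$

Then $\rho_\epsilon\le e^{-s/K}$. Both $\rho_\epsilon$ and $\rho_{\epsilon/2}/\rho_\epsilon$ are eventually smaller than every fixed power of $1/m$.

**Lemma A.2.** For every small $\epsilon>0$, w.h.p. some admissible $T$ has $\|S_T\|\le\rho_\epsilon$.

**Proof.** Reserve the set $W$ of the last $\lfloor m^{0.6}\rfloor$ indices. Let $s_\pm:=s(1\pm\upsilon)/2$, and let $k$ be a constant integer fixed in Step 3. Let $\mathcal F$ be the family of sets $T\subseteq[m]\setminus W$ that have class counts $s_\pm-k$ and satisfy $\|U_T^\circ\|\le K_0$. The constant $K_0$ is fixed in Step 1 and does not depend on $k$.

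*Step 1: w.h.p. $|\mathcal F|\ge e^{H-o(s)}$.* Let $v:=(\mathbf 1_{y=1},\mathbf 1_{y=-1},y\psi(x))\in\mathbb R^{N+2}$ and $v_0:=(\frac12,\frac12,0)$. By (4), $v_0=\mathbb E[\omega_\nu v]$. Since $\omega_\nu>0$ and $v$ is not confined to a proper subspace, $v_0$ is interior to the cone generated by the support of $v$.

We can therefore choose finitely many small disjoint balls $B_j$, centred in that support, with the following property. Whenever one point is picked from each doubled ball, the cone of these points contains a fixed neighbourhood of $v_0$.

Put $u_i:=(\mathbf 1_{y_i=1},\mathbf 1_{y_i=-1},(y_i-\upsilon)\psi(x_i^\circ))$ and draw $T_0\sim\pi$. Under the joint law of the reference sample and $T_0$, the Chebyshev and Markov inequalities show that the following hold w.h.p.:

- $|T_0\cap W|\le s^{0.7}$;
- $\sum_{T_0\setminus W}u_i=s'v_0+O(s^{0.7})$;
- for each $j$, at least $s/K$ indices of $T_0\setminus W$ have $v_i^\circ\in B_j$.

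So w.h.p. the reference sample gives these three events joint $\pi$-probability at least $1/2$.

For such a $T_0$, the excess
$$\sum_{T_0\setminus W}u_i-(s_+-k,\ s_--k,\ 0)$$
equals $s^{0.9}(v_0+o(1))$. It is thus a nonnegative combination of the averages of the $u_i$ belonging to the balls $B_j$. Adding the first two coordinates shows that the coefficients sum to $O(s^{0.9})$.

Spreading each coefficient evenly writes the excess as $\sum d_iu_i$ with $d_i\in[0,1]$, using only indices that belong to the balls. A vertex of the polytope of such vectors $d$ has at most $N+2$ fractional entries. The class totals of $d$ are integers, so we can round $d$ without changing them. Delete $T_0\cap W$ and the indices with $d_i=1$. For a suitable $K_0$, this leaves a set $T\in\mathcal F$ with $|T_0\setminus T|\le Ks^{0.9}$. By (7),

$$
\frac12\le\sum_{T\in\mathcal F}\pi(T)\sum_{j\le Ks^{0.9}}\frac{(\sum_io_i)^j}{j!}\le|\mathcal F|\,e^{-H+o(s)} .
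$$

*Step 2: the sums cover a set of inverse polynomial volume.* Partition $\mathbb R^N$ into cubes of diameter $\rho:=\rho_\epsilon$. Let $E$ be the union of the cubes that contain some $U_T$ with $T\in\mathcal F$.

By Lemma A.1 and Markov's inequality, w.h.p. at most $|\mathcal F|+m^{A_1+1}\rho^N|\mathcal F|^2$ ordered pairs share a cube. By Cauchy–Schwarz, at least $\frac12\min\{|\mathcal F|,\ m^{-A_1-1}\rho^{-N}\}$ cubes are occupied. Step 1 gives $|\mathcal F|\rho^N\ge1$, so

$$
\operatorname{vol}(E)\ge m^{-A_1-2}.
$$

The set $E$ lies in the centred ball of radius $K_0+1$, and it does not depend on the reserved samples.

*Step 3: the reserve hits $-E$.* Up to an error $o(1)$ in total variation, the reserved samples have the true distribution.

Fix $\nu_0\in(0,\nu_*)$ and reweight the two class-conditional laws by $\omega_{\nu_0}$. By (4), $\psi$ has the same mean $\mu'$ under both reweighted laws. Since $\omega_{\nu_0}$ is bounded, each original law dominates a positive multiple of the reweighted one.

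A sum of $N$ feature vectors is absolutely continuous, because its Jacobian has full rank almost everywhere. So (F2) applies to the reweighted laws. For a long sum, the absolutely continuous part has density at least half the Gaussian density on nine tenths of the covariance ellipsoid. The convolution of two such densities is bounded below within distance one of its mean.

Consequently there is an integer $L_0$ with the following property. In each class, the law of a sum of $L_0$ feature vectors dominates a positive multiple of the uniform law on the unit ball around $L_0\mu'$.

Fix an integer $L>\max\{K_0+2,A_1+2\}$, and put $k:=LL_0$ and $M:=\lceil\sqrt m\rceil$. Split the reserved samples of each class into blocks of size $L_0$. Using auxiliary randomness, mark each block with a constant probability so that marked blocks have exactly uniform sums. W.h.p. the marked blocks fill $L$ disjoint pools of $M$ blocks in each class.

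Choosing one block from each of the $2L$ pools adds a vector $\Xi$ to $U_T$. It is a sum of $2L$ independent uniform vectors on centred balls of radii $1\mp\upsilon$, shifted by $O(1/s)$. Its density is bounded below on the centred ball of radius $K_0+1$. Its conditional density, given any proper subset of the blocks, is bounded above.

Let $p_E:=\mathbb P(-\Xi\in E)\ge\operatorname{vol}(E)/K$, and let $Y$ count the choices with $-\Xi\in E$. Two distinct choices that share a block both succeed with probability at most $Kp_E^2$. Hence

$$
\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac KM+\frac1{M^{2L}p_E}\to0 .
$$

So w.h.p. some $-\Xi$ lies in the same cube as some $U_T$ with $T\in\mathcal F$. Adding the chosen blocks to $T$ gives the required set. $\square$

Now let $s$ be even. Write $\Gamma:=\Gamma_\nu$ and

$$
G:=\mathbb E\big[\omega_\nu(1-\nu\omega_\nu)J_1J_1^\top\big]\succ0,\qquad
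G_{T,T'}:=\sum_{i\in T'}(\mathbf 1_{i\in T}-z_i)J_iJ_i^\top .
$$

Call an $s$-set $\kappa$-*regular* if $\bar\psi_T^\circ$, $\Sigma_T^\circ/s$ and $G_{T,T}/s$ are within $\kappa$ of $\mu_\nu$, $\Gamma$ and $G$, respectively. Call an ordered pair $\kappa$-*orthogonal* if $\|G_{T,T'}\|\le\kappa s$. Both notions depend only on the reference sample.

**Lemma A.3.** For every $\kappa>0$ and all small enough $\epsilon>0$, the following holds w.h.p. Every admissible $T$ with $\|S_T\|\le\rho_\epsilon$ is $\kappa$-regular, and every pair of distinct such sets is $\kappa$-orthogonal.

**Proof.** Given the reference sample, draw $T,T'$ independently from $\pi$. Consider the entries of

$$
\sum_{T}\psi(x_i^\circ),\qquad \sum_T\psi(x_i^\circ)\psi(x_i^\circ)^\top,\qquad G_{T,T},\qquad G_{T,T'}.
$$

Under the joint law, each entry is a sum of $m$ i.i.d. variables $\xi$. These satisfy $\mathbb E[\xi^2e^{t_0|\xi|}]\le K\nu_m$ for some $t_0>0$, by Assumption 1.1 and $z_i\le o_i$. Hence $\mathbb Ee^{t\xi}\le\exp(t\,\mathbb E\xi+Kt^2\nu_m)$ for $|t|\le t_0$.

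After division by $s$, the means of the first three sums tend to $\mu_\nu$, $\Gamma+\mu_\nu\mu_\nu^\top$ and $G$. The fourth sum has mean zero. The Chernoff bound and Markov's inequality now give a constant $\beta=\beta(\kappa)>0$ such that w.h.p.

$$
\pi(\text{irregular }s\text{-sets})\le e^{-\beta s},\qquad(\pi\otimes\pi)(\text{non-orthogonal pairs})\le e^{-\beta s}.
$$

An admissible set can have $\|S_T\|\le\rho_\epsilon$ only if $\|U_T^\circ\|\le1$. By (7), such sets include at most $e^{H-\beta s+o(s)}$ irregular ones and at most $e^{2H-\beta s+o(s)}$ non-orthogonal pairs. By Lemma A.1, the conclusion fails with conditional probability at most
$$e^{(\epsilon-\beta)s+o(s)}+e^{(2\epsilon-\beta)s+o(s)}.$$
This tends to zero for $\epsilon<\beta/3$. $\square$

### Proof of Theorem 3.1

*Step 1: the optimal set.* Every $s$-set satisfies $\|S_T\|/m\le e(T)\le\sqrt C\|S_T\|$, and the weight vector in (3) has norm at most $\sqrt C\,e(T)$. So (2) is an equality whenever $|\bar y_T|=\upsilon$ and $e(T)\le1/m$. Also, $s(\bar y_T^2-\upsilon^2)$ is either zero or at least $4/s$. For large $m$ this gives the following statement at every point of $\mathcal X$.

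> $(*)$ Suppose that some $s$-set with $|\bar y_T|=\upsilon$ has $e(T)\le1/m$. Then the maximizers of $V$ are exactly the minimizers of $e$ among the $s$-sets with $|\bar y_T|=\upsilon$, and their classifiers are given by (3).

By Lemma A.2, w.h.p.

$$
e(\widehat T)\le\sqrt C\rho_{\epsilon/2},\qquad\|S_{\widehat T}\|\le\sqrt C\,m\rho_{\epsilon/2},\qquad\|\hat w\|\le C\rho_{\epsilon/2}. \tag{8}
$$

This proves i). For odd $s$, formula (3) reads $\hat f=\pm1/s+\langle\hat w,\psi-\bar\psi_{\widehat T}\rangle$, which proves iii).

From now on $s$ is even. By Lemma A.1, $S_{\widehat T}\ne0$ w.h.p.

*Step 2: a perturbation of the dataset.* Fix an orthogonal matrix $O$ and a number $\lambda\in(0,1)$. Put

$$
\Theta:=\Gamma^{1/2}O\,\Gamma^{-1/2},\qquad\|v\|_\Gamma:=\|\Gamma^{-1/2}v\|.
$$

The matrix $\Theta$ preserves this norm. Let $\kappa$ be small in terms of $1-\lambda$, and take $\epsilon$ from Lemma A.3. The constants $K$ below do not depend on $\kappa$.

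Condition on the reference sample. For a $\kappa$-regular admissible $T$, define a linear map $M_T:\mathbb R^N\to(\mathbb R^n)^m$ and a map $\Psi_T$ on $\mathcal X$ by

$$
(M_Tv)_i:=(\mathbf 1_{i\in T}-z_i)\,y_iJ_i^\top G_{T,T}^{-1}v,\qquad
\Psi_T(X):=X+M_T(\lambda\Theta-I)S_T(X).
$$

For every admissible $T'$, the Jacobian $\nabla S_{T'}$ satisfies, throughout $\mathcal X$,

$$
\nabla S_{T'}\,M_T=G_{T,T'}G_{T,T}^{-1}+O(\delta). \tag{9}
$$

This matrix is $I+O(\delta)$ for $T'=T$. Its norm is at most $K\kappa$ if $(T,T')$ is $\kappa$-orthogonal, and at most $K$ in all cases.

The map $\Psi_T$ is injective. Indeed, if $\Psi_T(X)=\Psi_T(X')$, then $X-X'=M_Tv$ with $v=(I-\lambda\Theta)(S_T(X)-S_T(X'))$. Integrating (9) along the segment gives $S_T(X)-S_T(X')=v+O(\delta\|v\|)$. Thus $\lambda\Theta v=O(\delta\|v\|)$, and so $v=0$.

By (9) and the identity $\det(I+BB')=\det(I+B'B)$,

$$
|\det\nabla\Psi_T|=|\det(\lambda\Theta+O(\delta))|=\lambda^N+o(1). \tag{10}
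$$

*Step 3: the optimal set stays optimal.* Let $\mathcal A_T$ consist of the points $X\in\mathcal X$ at which

- $\widehat T=T$ and $S_T\ne0$;
- (8) and the conclusion of Lemma A.3 hold;
- every coordinate is at least $\delta/m^2$ from the ends of its interval.

These sets are disjoint, and their total conditional probability tends to one in probability.

Let $X\in\mathcal A_T$, $X':=\Psi_T(X)$ and $\sigma:=\|S_T(X)\|_\Gamma$. By (8), $\sigma$ is smaller than every fixed power of $1/m$, so $X'\in\mathcal X$. By (9),

$$
S_T(X')=\lambda\Theta S_T(X)+O(\delta\sigma). \tag{11}
$$

A $\kappa$-regular set $T'$ satisfies $\sqrt s\,e(T')=(1+O(\kappa))\|S_{T'}\|_\Gamma$ throughout $\mathcal X$. In particular, $\sqrt s\,e(T)\le(\lambda+K\kappa)\sigma$ at $X'$. Now let $T'\ne T$ be admissible.

- Suppose that $\|S_{T'}(X)\|\le\rho_\epsilon$. Then $T'$ is regular and $(T,T')$ is orthogonal. Optimality of $T$ at $X$ gives $\|S_{T'}(X)\|_\Gamma\ge(1-K\kappa)\sigma$. By (9), $S_{T'}$ moves by at most $K\kappa\sigma$. Hence $\sqrt s\,e(T')\ge(1-K\kappa)\sigma$ at $X'$.
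- Suppose that $\|S_{T'}(X)\|>\rho_\epsilon$. Then $S_{T'}$ moves by at most $K\sigma\le\rho_\epsilon/2$. Hence $e(T')\ge\rho_\epsilon/(2m)>\sigma$ at $X'$.

Choose $\kappa$ so that $\lambda+K\kappa<1-K\kappa$. By $(*)$, $T$ is the unique maximizer of $V$ at $X'$. In particular, the images $\Psi_T(\mathcal A_T)$ are pairwise disjoint.

*Step 4: rotation invariance.* Let $\zeta_m$ be the unit vector in the direction of $\Gamma^{-1/2}S_{\widehat T}$, chosen arbitrarily if that vector is zero. By Step 3 and (11), $\zeta_m(\Psi_T(X))=O\zeta_m(X)+o(1)$ uniformly on $\mathcal A_T$.

Let $g\ge0$ be continuous on the sphere. Integrate $g(\zeta_m)$ over the disjoint images, change variables by (10), and average over the reference sample. This gives

$$
\mathbb Eg(\zeta_m)\ge\lambda^N\,\mathbb Eg(O\zeta_m)-o(1).
$$

Let $\zeta$ be any subsequential limit in distribution. Letting $\lambda\uparrow1$ shows that the law of $\zeta$ dominates that of $O\zeta$. Both are probability measures, so they are equal. Since $O$ is arbitrary, $\zeta$ is uniform.

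For every $\kappa$, the set $\widehat T$ is $\kappa$-regular w.h.p. Thus (3) gives
$$\hat w=s^{-1}(\Gamma^{-1}+o_{\mathbb P}(1))S_{\widehat T},\qquad \hat b=-\langle\hat w,\ \mu_\nu+o_{\mathbb P}(1)\rangle,$$
and the limit law follows.

Finally, $R$ is invariant under positive scaling. At every nonzero $f$ it is continuous and satisfies $R(f)+R(-f)=1$. The limit law is symmetric, so $\mathbb ER(\hat f)\to1/2$. $\square$

### Proof of Theorem 3.2

By compactness, there is $\kappa>0$ such that $\mathbb P(|g(x)|\le\kappa\|g\|)\le\nu/4$ for all nonzero $g\in\mathcal H$. Hence $\mathbb E[zg^2]\ge\|g\|^2/K$ for every $z$ in (5). The uniform law of large numbers for slabs gives, w.h.p.,

$$
\sum_{i\in T}g(x_i)^2\ge m\|g\|^2/K\quad\text{for all }s\text{-sets }T\text{ and all }g\in\mathcal H. \tag{12}
$$

The loss $\ell$ is $c$-strongly convex. So $F_\nu$ is strongly convex and has a unique minimizer $f_\nu$.

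The functions $z$ in (5) form a weakly compact convex set in $L^2$. By the minimax theorem, one of them satisfies $\min_f\mathbb E[z\,\ell(1-yf)]=F_\nu(f_\nu)$. Select each sample independently with probability $(1-\epsilon)z(x_i,y_i)$. W.h.p. the selected set $T$ has at most $s$ elements.

The convex functions $P_T/m$ converge pointwise to the strongly convex function $(1-\epsilon)\mathbb E[z\,\ell(1-yf)]$, so their minima converge. Since $V$ is monotone under inclusion and $\epsilon$ is arbitrary,
$$V(\widehat T)\ge mF_\nu(f_\nu)-o_{\mathbb P}(m).$$

On the other hand, the second formula in (5) gives $P_T(f_\nu)\le mF_\nu(f_\nu)+o_{\mathbb P}(m)$, uniformly over $s$-sets. Therefore

$$
\frac c2\sum_{i\in\widehat T}(f_\nu-\hat f)(x_i)^2\le P_{\widehat T}(f_\nu)-V(\widehat T)=o_{\mathbb P}(m).
$$

By (12), $\hat f\to f_\nu$ in probability.

Choose $f$ with $\mathbb E(1-yf)_+<\nu$. Every $z$ in (5) satisfies $\mathbb E[-zyf]\le\mathbb E(1-yf)_+-\nu$. So for small $t>0$,

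$$
F_\nu(tf)\le\nu\ell(1)+Ct\big(\mathbb E(1-yf)_+-\nu\big)+O(t^2)<\nu\ell(1). \tag{13}
$$

Hence $f_\nu\ne0$ and $\mathbb P(yf_\nu\le0)<\nu$. Continuity of $R$ at $f_\nu$ completes the proof. $\square$

### Proof of Theorem 3.3

In case i), the continuous function $\tau\mapsto\mathbb E\min\{1,2q/\tau\}$ falls from $1$ to $2R^*$ on $(0,1]$. So $\tau$ exists. Put $r^*:=1-yf^*\in[\tau,2-\tau]$, and define

$$
z:=\frac{q(2-\tau)}{(1-q)\tau}\ \text{ if }2q<\tau\text{ and }y\text{ is the more likely label},\qquad z:=1\ \text{ otherwise}.
$$

In case ii), put $f^*:=0$, $r^*:=1$ and $z:=\nu q/(2R^*\,\mathbb P(y\mid x))$.

In both cases, direct calculation gives $0\le z\le1$, $\mathbb Ez=\nu$ and $\mathbb E[zr^*y\mid x]=0$. Let $F^*:=\mathbb E[z\,\ell(r^*)]$. Since $1-r^*=yf^*$, we also have $\mathbb E[zr^*]=\mathbb E[z(r^*)^2]$.

*A lower bound on $V(\widehat T)$.* Select a set $T$ with probabilities $(1-\epsilon)z$, so that $|T|\le s$ w.h.p. Given the inputs and $T$, the variables $\xi_i:=Cy_ir_i^*$, $i\in T$, are independent, centred and bounded.

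Partition the input space into finitely many cells on which $\psi$ varies by at most $\epsilon$. For $i\in T$, let $\bar\xi_i$ and $\bar\psi_i$ be the averages over the selected samples in the cell of $x_i$. Put $\alpha_i:=y_i(\xi_i-\bar\xi_i)$ on $T$ and $\alpha_i:=0$ elsewhere. Then $\sum_i\alpha_iy_i=0$ and $\sum_T(\alpha_i-Cr_i^*)^2=O_{\mathbb P}(1)$. Moreover,

$$
\mathbb E\Big\|\sum_i\alpha_iy_i\psi(x_i)\Big\|^2=\mathbb E\Big\|\sum_T\xi_i(\psi(x_i)-\bar\psi_i)\Big\|^2\le K\epsilon^2m .
$$

We have $\mathbb E[z(Cr^*-h(Cr^*))]=F^*$. So $-D(\alpha)\ge m(F^*-K\epsilon)$ with probability at least $1-K\epsilon-o(1)$. As $\epsilon$ is arbitrary,

$$
V(\widehat T)\ge mF^*-o_{\mathbb P}(m). \tag{14}
$$

*Case ii).* Here $P_{\widehat T}(0)=s\ell(1)=mF^*+o(m)$. Strong convexity and (14) prove the claim.

*Case i).* By universality, choose $g=\langle w_g,\psi\rangle$ with $\mathbb E(g-f^*)^2\le\epsilon^2$. Since $z<1$ only where $r^*=\tau$, we have $F^*=\nu\ell(\tau)+\mathbb E[\ell(r^*)-\ell(\tau)]$. The law of large numbers gives, w.h.p.,

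$$
P_{\widehat T}(g)\le mF^*+K\epsilon m-\sum_{i\notin\widehat T}\big(\ell(r_i^*)-\ell(\tau)\big).
$$

Together with (14) and strong convexity, this yields

$$
\|\hat w-w_g\|^2+\sum_{i\in\widehat T}(\hat f-g)(x_i)^2+\sum_{i\notin\widehat T}\big(\ell(r_i^*)-\ell(\tau)\big)\le K\epsilon m .
$$

All three terms are nonnegative. The first two show that $\|\hat f-g\|\le K\sqrt{\epsilon m}$, including the bias.

Samples with $y(2p-1)\le0$ have $r^*\ge1>\tau$. By the third term, all but $K\epsilon m$ of them lie in $\widehat T$. So the empirical mean of
$$\mathbf 1_{y(2p-1)\le0}\,\min\{|\hat f-g|,1\}$$
is at most $K\sqrt\epsilon$.

For a bounded kernel and a bounded $1$-Lipschitz loss, the uniform deviation of empirical means over a ball of radius $B$ is at most $KB/\sqrt m+o_{\mathbb P}(1)$ [22]. With $B=K\sqrt{\epsilon m}$, this gives

$$
\mathbb E_x\big[q\min\{|\hat f-f^*|,1\}\big]\le K\sqrt\epsilon+o_{\mathbb P}(1).
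$$

Since $\epsilon$ is arbitrary and $q>0$ almost surely, the claimed convergence of $\hat f$ follows. The function $f^*$ has the sign of $2p-1$, so $R(\hat f)\to R^*$. $\square$

### Proof of Theorem 3.4

i) Choose $\nu_0\in(\nu,\nu_*)$ and $\kappa\in(0,1)$ with $\nu_0/(1+\kappa)>\nu$. Put $t:=(s\log m)^{-1/4}$, so that $t\sqrt s\to\infty$ and $t\sqrt{\log m}\to0$. Let $\chi$ be $tyf_0(x)$ clipped to $[-\kappa,\kappa]$.

Accept each sample with probability $\nu_0\omega_{\nu_0}(1+\chi)/(1+\kappa)$. W.h.p. at least $s$ samples are accepted. Let $T$ consist of the first $s$. Up to an event of vanishing probability, these are i.i.d. from the distribution reweighted by $\omega_{\nu_0}(1+\chi)$.

Let $\phi:=(\psi,1)$ and $Q:=\mathbb E[\omega_{\nu_0}\phi\phi^\top]\succ0$, and identify $f_0$ with its coefficient vector. By (4) and Chebyshev's inequality,

$$
\frac1s\sum_Ty_i\phi(x_i)=tQf_0+o_{\mathbb P}(t),\qquad\frac1s\sum_T\phi(x_i)\phi(x_i)^\top=Q+o_{\mathbb P}(1).
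$$

So the ridge fit (3) equals $tf_0+o_{\mathbb P}(t)$. Since $\max_i\|\phi(x_i)\|=O_{\mathbb P}(\sqrt{\log m})$, it tends to zero uniformly on all $m$ samples. It therefore equals $f_T$, and all residuals tend to one uniformly. Thus (6) holds w.h.p. for $\eta<C$. Finally, $V(T)=(1-o_{\mathbb P}(1))s\ell(1)$, while $V(T)\le V(\widehat T)\le s\ell(1)$.

ii) Convexity and the law of large numbers give $f_T\to f_1$. The weight vector $w_1$ of $f_1$ is nonzero. Otherwise $f_1=\mathbb Ey$, and the gradient of $F_1$ in $w$ would be $-C\,\mathbb E[(y-\mathbb Ey)x]\ne0$.

W.h.p. all inputs have norm at most $\log m$, and all residuals are at most $K\log m$ in absolute value. On this event each $P_{T\setminus\{i\}}$ is strongly convex in $(w,b)$, with modulus at least $1/(K\log^2m)$.

If (6) fails for $\eta=1/m$, then $|r_i|\le K(\log m)/m$ for some $i\in T$. The gradient of $P_{T\setminus\{i\}}$ at $f_T$ then has norm at most $K(\log^2m)/m$, so
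$$\|f_{T\setminus\{i\}}-f_T\|\le K(\log^4m)/m.$$
Consequently the weight vector of $f_{T\setminus\{i\}}$ has norm at least $\|w_1\|/2$, and
$$|1-y_if_{T\setminus\{i\}}(x_i)|\le K(\log^5m)/m.$$

Sample $i$ is independent of $f_{T\setminus\{i\}}$ and has a bounded density. It falls in this slab, with $\|x_i\|\le\log m$, with probability at most $K(\log m)^{n+4}/m$. A union bound over the $s\le m^{1-\epsilon}$ indices finishes the proof. $\square$

### Proof of Corollary 4.1

Let $W:=y\langle\Sigma^{-1}\mu,x\rangle/\Delta$, so that $W\sim\mathcal N(\Delta,1)$. Write any weight vector as $w=a\Sigma^{-1}\mu/\Delta+w'$ with $\langle w',\mu\rangle=0$. Then

$$
yf(x)=aW+\big(y\langle w',x\rangle+yb\big).
$$

The last term is centred and independent of $W$. By Jensen's inequality, removing it increases neither the hinge risk nor $F_\nu$.

The hinge risk $\mathbb E(1-aW)_+$ is minimized at the $a>0$ for which $\mathbb E[W\mathbf 1_{W<1/a}]=0$. With $k=1/a-\Delta$, this equation is $\Delta\Phi(k)=\varphi(k)$, and the minimum is $\Phi(k)$.

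Let $\nu>\nu_*$. By uniqueness, $yf_\nu=aW$ for some $a$. If $a\le0$, then $F_\nu(f_\nu)\ge\nu\ell(1-a\Delta)\ge\nu\ell(1)$, which contradicts (13). So $f_\nu$ is the Bayes classifier, and Theorem 3.2 applies.

Let $\nu<\nu_*$. Theorem 3.1 applies along the even and the odd values of $s$. In the odd case the limit is also $1/2$, since a constant classifier has that error. $\square$

## References

[1] C. Cortes and V. Vapnik, "Support-vector networks," *Mach. Learn.*, vol. 20, 1995.

[2] S. Zhou, "Sparse SVM for sufficient data reduction," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 44, 2022. arXiv:2005.13771.

[3] I. Steinwart, "Sparseness of support vector machines," *J. Mach. Learn. Res.*, vol. 4, 2003.

[4] Y.-J. Lee and O. L. Mangasarian, "RSVM: Reduced support vector machines," *SIAM Int. Conf. Data Mining*, 2001.

[5] A. Cotter, S. Shalev-Shwartz and N. Srebro, "Learning optimally sparse support vector machines," *ICML*, 2013.

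[6] P. Zhang, N. Xiu and H. Qi, "Local duality for sparse support vector machines," arXiv:2601.20170, 2026.

[7] M. Pilanci, M. J. Wainwright and L. El Ghaoui, "Sparse learning via Boolean relaxations," *Math. Program.*, vol. 151, 2015.

[8] A. Askari, A. d'Aspremont and L. El Ghaoui, "Approximation bounds for sparse programs," arXiv:2102.06742, 2021.

[9] Y. Fan, S. Lyu, Y. Ying and B.-G. Hu, "Learning with average top-k loss," *NIPS*, 2017.

[10] D. J. Crisp and C. J. C. Burges, "A geometric interpretation of ν-SVM classifiers," *NIPS*, 1999.

[11] C.-C. Chang and C.-J. Lin, "Training ν-support vector classifiers: Theory and algorithms," *Neural Comput.*, vol. 13, 2001.

[12] I. Steinwart, "On the optimal parameter choice for ν-support vector machines," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

[13] B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli and A. Morcos, "Beyond neural scaling laws: Beating power law scaling via data pruning," *NeurIPS*, 2022.

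[14] G. Kolossov, A. Montanari and P. Tandon, "Towards a statistical theory of data selection under weak supervision," *ICLR*, 2024.

[15] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko, "Probabilistic analysis of optimum partitioning," *J. Appl. Probab.*, vol. 23, 1986.

[16] C. Borgs, J. Chayes, S. Mertens and B. Pittel, "Phase diagram for the constrained integer partitioning problem," *Random Struct. Algorithms*, vol. 24, 2004.

[17] C. Borgs, J. Chayes, S. Mertens and C. Nair, "Proof of the local REM conjecture for number partitioning. I," *Random Struct. Algorithms*, vol. 34, 2009.

[18] P. Turner, R. Meka and P. Rigollet, "Balancing Gaussian vectors in high dimension," *COLT*, 2020.

[19] A. Barvinok and J. A. Hartigan, "Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes," *Adv. Appl. Math.*, vol. 45, 2010.

[20] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

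[21] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance," *Bernoulli*, vol. 22, 2016.

[22] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Mach. Learn. Res.*, vol. 3, 2002.
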